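# A Bernstein–von Mises Theorem for Smooth Crossed Latent Variable Models, with Application to Pigeonhole Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $R\times C$ tables whose cells depend on finite-dimensional random row and column effects through a smooth parametric kernel, which need not be additive or log-concave. When $R$ and $C$ grow proportionally, we prove local asymptotic normality of the exact marginal likelihood and a Bernstein–von Mises theorem in total variation. The kernel parameters contract at rate $(RC)^{-1/2}$, and the parameters of the effect distributions at rate $R^{-1/2}$. We assume a correctly specified model on a compact parameter set, identifiability with nonsingular information, moment and tail conditions, and consistent estimability of the effects up to orthogonal symmetries. The general theorem excludes a Lebesgue-null set of effect parameters. No such exclusion is needed in our applications to crossed generalized linear mixed models and probabilistic matrix factorization, which allow response-dependent missingness. Under the same conditions, correctly scaled gradients from growing random submatrices are asymptotically unbiased for the score of the effect parameters. For any fixed accuracy, $O(R)$ cells determine the marginal posterior of these parameters.

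## 1 Introduction

Large tables of ratings are commonly described by the crossed mixed effects model
$$y_{ij}=x_{ij}^\top b+\alpha_i+\beta_j+e_{ij},\qquad i\le R,\quad j\le C.\tag{1}$$
Applications often need more. Ratings are categorical, users interact with items, and the chance of observing a rating depends on its value. The likelihood is then an integral of dimension at least $R+C$ that does not factorize. Its integrand need not be log-concave or have isolated modes.

Zhang and Li (2022) proposed to sample the posterior of (1) by Langevin dynamics driven by the likelihoods of small random submatrices, named pigeonholes after Owen (2007). They point out that posterior contraction and a Bernstein–von Mises theorem were unavailable even for (1). They also ask about categorical responses and the role of missingness.

Likelihood asymptotics for linear crossed models are due to Miller (1977), Lyu et al. (2024) and Jiang et al. (2024). For generalized linear mixed models with crossed effects, Jiang (2013) proved consistency of maximum likelihood, and Jiang (2025) proved asymptotic normality by a second-order Laplace approximation. Bickel et al. (2013) and Brault et al. (2020) treated block models, where the effects are discrete and can be recovered exactly. Nonlinear factor models have been analysed with both factors fixed (Chen et al., 2021) or with one factor random (Cui and Xu, 2026). We know of no earlier theorem for a general kernel when both sets of effects are continuous and integrated out.

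We prove such a theorem for proportionally growing tables, under Assumptions 1–5 below. There are two issues to resolve.

The first concerns the parameters of the effect distributions. Here pigeonhole subsampling becomes a method of proof. Disjoint blocks are independent, so Fisher information is superadditive. Since it also grows at most linearly, large blocks lose almost none of it. The intractable score is therefore close to a sum of independent block scores.

The second concerns the kernel parameters. Estimation errors in the effects bias their efficient score by an amount comparable to its standard deviation. Moreover, some of these errors cannot be seen in the data. An example is a small shift of all $\alpha_i$ together with the opposite shift of all $\beta_j$. We show that every invisible error is, to leading order, independent noise plus a vector field that preserves the kernel. The noise adds a deterministic constant to the bias, and the vector field adds nothing. Thus the efficient score is asymptotically a function of the data.

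Passing from this last property to the observed likelihood follows the idea of Le Cam and Yang (1988). The projection defining the efficient score, and its bias, are familiar from fixed-effects panels (Fernández-Val and Weidner, 2016). Our rooted block statistics parallel the rooted densities of Lovász and Szegedy (2015). The comparison of two posterior draws is the replica device of statistical physics.

Section 2 gives the model, and Section 3 defines the information matrices and the subsampled gradients. Section 4 states the theorems, Section 5 applies them, and Section 6 discusses their limits. The proofs are in the Supplementary Material.

## 2 Model Setup and Prior Specification

Let
$$u_i\overset{\rm iid}\sim g_\lambda\ \text{ on }\mathbb R^d,\qquad v_j\overset{\rm iid}\sim g'_\lambda\ \text{ on }\mathbb R^{d'},\qquad Y_{ij}\mid u,v\ \overset{\rm ind}\sim\ f_\psi(\cdot\mid u_i,v_j),\tag{2}$$
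with the two sets of effects independent. Primes always mark column analogues. The kernel $f_\psi$ is a density with respect to a measure $\nu$. A cell $Y_{ij}$ may contain a random covariate, a missingness indicator, and the response when it is observed.

The parameter $\theta=(\psi,\lambda)$ lies in a compact convex Euclidean set $\Theta$, and the true value $\theta_0$ is interior. The prior density on $\Theta$ is bounded, and is continuous and positive at $\theta_0$. Put
$$n=(RC)^{1/2},\qquad D_n=\operatorname{diag}(n\,\mathrm{Id}_\psi,\ \sqrt n\,\mathrm{Id}_\lambda).$$
We let $n\to\infty$ with $R/C\to\varrho\in(0,\infty)$.

Quantities without a parameter subscript are evaluated at $\theta_0$. Write $G,G'$ for the laws of the effects and $S=(S^\psi,S^\lambda)$ for the score of the table $\mathbf Y$. Let $L_n(h)$ be the likelihood ratio of $\theta_0+D_n^{-1}h$ to $\theta_0$, and put $V_n=D_n^{-1}S$.

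## 3 Fisher Information and Pigeonhole Gradients

### 3.1 Parameters of the Effects

Let $I_{R,C}(\lambda)$ be the Fisher information for $\lambda$ in the table at $(\psi_0,\lambda)$. Lemma S1 shows that
$$I(\lambda)=\lim n^{-1}I_{R,C}(\lambda)$$
exists.

### 3.2 Parameters of the Kernel

Put $s=\nabla_\psi\log f$, $a=\nabla_u\log f$ and $a'=\nabla_v\log f$. We work in the $L^2$ space of $(Y_{11},u_1,v_1)$. Let $\mathcal T$ be the closure of the functions
$$A(u)\cdot a+A'(v)\cdot a',$$
where $A,A'$ are smooth compactly supported vector fields. These are the changes of kernel that can be imitated by moving the effects. Let $s^*$ be the coordinatewise projection of $s$ on $\mathcal T^\perp$, and define
$$J=\mathbb E\,s^*s^{*\top},\qquad \mathcal I=\operatorname{diag}\{J,I(\lambda_0)\},\qquad \Delta_n(t)=\frac1n\sum_{i,j}t(Y_{ij},u_i,v_j).$$

### 3.3 Validity of Pigeonhole Gradients

Let $S_B$ be the marginal score of an $r\times c$ block $B$. Its mean over a uniformly chosen block, given the table, is denoted by $\bar S$. Put
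$$k=(rc)^{1/2},\qquad \ell=\min(\lfloor R/r\rfloor,\lfloor C/c\rfloor).$$
The table contains $\ell$ diagonal blocks with disjoint rows and columns, and these are i.i.d. Whenever $k\to\infty$, we take $r/c\to\varrho$.

The convergence proof of Zhang and Li treats the rescaled block score as exactly unbiased for $S$. This is false in general. Consider a complete Gaussian table (1) with only an intercept $\mu$ unknown, and put
$$w_{r,c}=\sigma_\alpha^2/r+\sigma_\beta^2/c+\sigma_e^2/(rc).$$
Then $S=(\bar y-\mu)/w_{R,C}$ and $\bar S=(\bar y-\mu)/w_{r,c}$. Their factor $RC/(rc)$ therefore inflates the gradient by a factor of order $n/k$. In (2), the intercept belongs to $\lambda$, as the mean of $u_i$, and the appropriate factor is $R/r$.

## 4 Convergence Analysis

**Assumption 1 (smoothness).** On a neighbourhood of $\Theta$, the densities $f,g,g'$ are positive and infinitely differentiable in $(\theta,u,v)$. The maps $\lambda\mapsto\sqrt{g_\lambda},\sqrt{g'_\lambda}$ are continuously differentiable in $L^2$. In addition:

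(a) For each compact set $\mathcal K$ of values of $(\psi,u,v)$, each partial derivative $\partial$ of positive order and each $q\ge0$,
$$\int\sup_{\mathcal K}|\partial\log f|^q\,\sup_{\mathcal K}f\,d\nu<\infty.$$

(b) Uniformly in $\psi$,
$$\int|\nabla_{(\psi,u,v)}\log f|^2f\,d\nu\le W(u)W'(v).$$
Here $W,W'\ge1$ are continuous, and each of their moments under $g_\lambda,g'_\lambda$ is bounded in $\lambda$.

The next condition says that a row effect could be estimated if the column effects were known.

**Assumption 2 (one-way identifiability).** There are finitely many bounded functions $\varphi_l(y)$ and continuous compactly supported functions $w_l(v)$ such that
$$M(u)=\Big(\iint\varphi_l(y)w_l(v)f(y\mid u,v)\,d\nu\,dG'\Big)_l$$
is an embedding, that is, an immersion and a homeomorphism onto its image. The same holds for columns.

**Assumption 3 (recoverability).** A compact group $\Gamma\subset O(d)\times O(d')$, possibly trivial, leaves $f_\psi,g_\lambda,g'_\lambda$ invariant for all $\theta$. Under $\theta_0$, the effects of any fixed finite set of rows and columns can be estimated consistently from a growing square table, up to a common element of $\Gamma$.

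No rate is required in Assumption 3.

**Assumption 4 (tails).** Suppose $\tau\in L^2$ and $\tau_m\in\mathcal T$ satisfy $\|(\tau_m-\tau)1_{\{(u,v)\in\mathcal K\}}\|\to0$ for every compact $\mathcal K$. Then $\tau\in\mathcal T$.

**Assumption 5 (identifiability).** Every $\theta\ne\theta_0$ gives some finite table a different law than $\theta_0$ does. The matrix $\mathcal I$ is nonsingular, and $\lambda_0$ is a Lebesgue point of $I$.

Almost every $\lambda_0$ is a Lebesgue point, as is every point of continuity of $I$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold.*

*(i) We have $n^{-1}S^\psi-\Delta_n(s^*)\to0$ in $L^2$. Moreover $V_n\Rightarrow\mathcal N(0,\mathcal I)$ and $\operatorname{Cov}(V_n)\to\mathcal I$.*

*(ii) If Assumption 5 also holds, then for each $h$*
$$\log L_n(h)=h^\top V_n-\tfrac12h^\top\mathcal Ih+o_P(1),$$
*and*
$$\Big\|\Pi(\cdot\mid\mathbf Y)-\mathcal N\big(\theta_0+D_n^{-1}\mathcal I^{-1}V_n,\ D_n^{-1}\mathcal I^{-1}D_n^{-1}\big)\Big\|_{\rm TV}\to0$$
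*in probability.*

In particular, equal-tailed credible intervals for the coordinates of $\theta$ have asymptotically exact coverage, and $\psi$ and $\lambda$ are asymptotically independent under the posterior. The information $J$ is that of a model with unknown fixed effects. A parametric law for the effects thus gives no first-order gain for $\psi$.

**Theorem 2.** *Suppose that Assumptions 1–4 hold.*

*(i) If $k\to\infty$ and $r/R\to0$, then*
$$\mathbb E\big|(R/r)\bar S^\lambda-S^\lambda\big|^2=o(n).$$

*(ii) If $r/R\to0$ slowly enough, then*
$$\mathbb E\big|\{RC/(rc)\}\bar S^\psi-S^\psi\big|^2=o(n^2).$$

*(iii) Let $\Pi_k^\lambda$ be the marginal posterior of $\lambda$ given only the $\ell$ diagonal blocks, with $\psi$ unknown. If Assumption 5 also holds, then*
$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb E\big\|\Pi_k^\lambda-\Pi^\lambda(\cdot\mid\mathbf Y)\big\|_{\rm TV}=0.$$

In part (i) the blocks may grow arbitrarily slowly. The posterior in part (iii) uses about $nk$ of the $n^2$ cells. It is based on i.i.d. data, so its ordinary minibatch gradients are exactly unbiased.

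## 5 Examples

Let the kernel be $f_\psi(y\mid\eta)$ with a scalar index $\eta$. We consider two structures.

- **Additive.** Here $\eta=u+v$, with $u\sim\mathcal N(\mu,\sigma_\alpha^2)$, $v\sim\mathcal N(0,\sigma_\beta^2)$ and $\lambda=(\mu,\log\sigma_\alpha^2,\log\sigma_\beta^2)$.
- **Bilinear.** Here $\eta=u^\top v$, with $u\sim\mathcal N(0,\mathrm{Id}_d)$, $v\sim\mathcal N(0,\sigma^2\mathrm{Id}_d)$ and $\lambda=\log\sigma^2$. This is probabilistic matrix factorization (Salakhutdinov and Mnih, 2008).

We impose the following conditions on the kernel.

(K1) It is positive, smooth and satisfies Assumption 1(a). Its information for $(\psi,\eta)$ grows at most polynomially in $\eta$, uniformly in $\psi$.

(K2) For some bounded $\varphi$, the function $F(\eta)=\int\varphi f\,d\nu$ has positive derivative.

(K3) No nontrivial linear combination of the coordinates of $s$ equals $(c_0+c_1\eta)\partial_\eta\log f$.

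(K4) In the bilinear case, the information $\iota(\eta)$ for $\eta$ is bounded. It is also bounded away from zero on a half-line, or else $\int(1+\eta^2)\iota\,d\eta<\infty$.

**Corollary 1.** *Under (K1)–(K4), Theorems 1 and 2 hold at every identifiable interior $\theta_0$. In the additive model, the limiting posterior covariance of $\lambda$ is*
$$\operatorname{diag}\big(\sigma_\alpha^2/R+\sigma_\beta^2/C,\ 2/R,\ 2/C\big).$$
*In the bilinear model it is $(2/d)(1/R+1/C)$.*

Take bounded i.i.d. covariates with nonsingular covariance. Then (K1)–(K4) hold for Gaussian, logistic and probit responses, with a fixed fraction missing completely at random. They also hold when a Gaussian rating $y$ is recorded with a probit probability in $y$, whose intercept and nonzero slope are unknown.

For the Gaussian model (1), the covariance of $(b,\log\sigma_e^2)$ is $N^{-1}\operatorname{diag}\{\sigma_e^2\operatorname{Cov}(x)^{-1},2\}$, where $N$ is the expected number of observed cells.

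## 6 Discussion

Under our assumptions, the posterior is asymptotically Gaussian with two rates, and each rate has its own pigeonhole scaling. We have not treated misspecification, observation fractions tending to zero, or $R/C\to0,\infty$. Theorem 2 concerns gradients and target distributions, and gives no mixing time for a discretized chain. Its part (ii) also gives no explicit block size. The smallest blocks that suffice for $\psi$ remain to be determined.

# Supplementary Material

The symbol $\lesssim$ hides constants independent of $n$ and $\theta$. We write $X=O_*(x)$ if $\|X\|_{L^q}\lesssim x$ for every fixed $q$, uniformly over row and column indices.

By Assumption 1, the square root of the complete-data density of a finite table is continuously differentiable in $L^2$. The same holds for the observed table, whose score is the conditional expectation of the complete score (Bickel et al., 1993, Appendix A.5). Continuity is inherited because, for the observed density $p$, the function $|\nabla p|^2/p$ is dominated by the integral over the effects of its complete-data counterpart.

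## S1 Technical Lemma on the Effect Parameters

Let $Z_n=n^{-1/2}S^\lambda$. Let $Z_{n,k}=n^{-1/2}\sum_BS_B^\lambda$, where the sum is over the diagonal blocks.

**Lemma S1.** *The limit $I$ exists and is bounded, and $I_{R,C}(\lambda)\preceq(1+o(1))nI(\lambda)$ uniformly in $\lambda$. Also*
$$\lim_k\limsup_n\mathbb E|Z_n-Z_{n,k}|^2=0.\tag{S.1}$$
*Under Assumption 5, for each $h$,*
$$L_n(0,h)=\exp\{h^\top Z_n-h^\top I(\lambda_0)h/2\}+o_P(1).$$

*Proof.* The variable $Z_{n,k}$ is the conditional expectation of $Z_n$ given the diagonal blocks. At every $\lambda$, therefore,
$$\operatorname{Cov}(Z_n-Z_{n,k})=n^{-1}(I_{R,C}-\ell I_{r,c})\succeq0.\tag{S.2}$$
Put $m_{r,c}=\max(r/\sqrt\varrho,\,c\sqrt\varrho)$. Then $\ell/n\to1/m_{r,c}$ and $m_{R,C}/n\to1$. Hence, for every $x$,
$$x^\top I_{R,C}\,x/n\to\sup_{r,c}x^\top I_{r,c}\,x/m_{r,c}.$$
This supremum is bounded, because the complete-data information is $O(r+c)$. This proves the claims up to and including (S.1).

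Now let $h$ range over a ball centred at zero. Write $\lambda_h=\lambda_0+h/\sqrt n$, with corresponding law $\mathbb P_h$. The complete data show that $\mathbb P_h$ is contiguous to $\mathbb P$. By (S.2), the Lebesgue property and continuity of $I_{r,c}$,
$$\limsup_n\int\mathbb E_h|Z_n(\lambda_h)-Z_{n,k}(\lambda_h)|^2dh\lesssim\operatorname{tr}\{I(\lambda_0)-I_{r,c}(\lambda_0)/m_{r,c}\}.$$
The right side tends to zero as $k\to\infty$.

In an i.i.d. model with continuously differentiable root density and nonsingular information, the score is asymptotically linear (Bickel et al., 1993, Proposition 2.1.2). For the blocks, this says
$$Z_{n,k}(\lambda_h)=Z_{n,k}-I_{r,c}(\lambda_0)h/m_{r,c}+o_P(1).$$
Combine these facts with (S.1) and contiguity. It follows that
$$e_n(h)=Z_n(\lambda_h)-Z_n+I(\lambda_0)h$$
tends to zero in $dh\,d\mathbb P_h$-measure. On $\{|Z_n|\le x\}$ its second moment is bounded, so there it also tends to zero in mean.

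Define
$$F_n(h)=L_n(0,h)\exp\{-h^\top Z_n+h^\top I(\lambda_0)h/2\}\,1_{\{|Z_n|\le x\}}.$$
Then $\nabla F_n=F_ne_n$. Thus $\mathbb E|\nabla F_n(h)|$ is uniformly bounded, and its integral tends to zero. Poincaré's inequality gives $\iint\mathbb E|F_n(h)-F_n(\tilde h)|\,dh\,d\tilde h\to0$. The integrand is uniformly Lipschitz, so $\mathbb E|F_n(h)-F_n(0)|\to0$ for every $h$. Let $x\to\infty$. ∎

## S2 Technical Lemmas on the Kernel Parameters

### S2.1 Orthogonal Scores

Fix a smooth nonincreasing function that equals one on $[0,1/2]$ and is positive exactly on $[0,1)$. Let $\chi(u)$ and $\chi(v)$ be its values at $|u|/m$ and $|v|/m$. Their supports are balls $K$ and $K'$. Define
$$\Lambda(u)=\int\chi(v)\,\mathbb E[aa^\top\mid u,v]\,dG',\qquad B(u,v)=\mathbb E[aa'^\top\mid u,v].$$
For large $m$, the matrix $\Lambda(u)$ is nonsingular at every $u$, since a null vector would also annihilate $\nabla M(u)$. The same holds for the column analogue $\Lambda'(v)$.

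**Lemma S2.** *For large $m$ there is a $\Gamma$-invariant function*
$$t=\chi(u)\chi(v)\{s-A(u)a-A'(v)a'\},$$
*with smooth $A,A'$, such that for all $u$ and all $v$, respectively,*
$$\int\mathbb E[ta^\top\mid u,v]\,dG'(v)=0,\qquad\int\mathbb E[ta'^\top\mid u,v]\,dG(u)=0.\tag{S.3}$$
*As $m\to\infty$, we have $t\to s^*$ in $L^2$.*

*Proof.* Treat one coordinate of $s$. Let $\|\cdot\|_m$ be the $L^2$ norm with weight $\chi(u)\chi(v)$. We minimize $\|s-A\cdot a-A'\cdot a'\|_m^2$ over $L^2(\chi G)\times L^2(\chi G')$.

The normal operator is the invertible multiplication by $(\Lambda,\Lambda')$ plus a compact integral operator. It has closed range, so a minimizer exists. The normal equation
$$\Lambda(u)A(u)=\int\chi(v)\{\mathbb E[as\mid u,v]-B(u,v)A'(v)\}\,dG'$$
and its column analogue give smoothness and (S.3). The residual $r_m$ is unique, hence invariant.

Put $J_m=\|r_m\|_m^2$, so that $J_m\le J$. For $l>m$,
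$$\|r_l-r_m\|_m^2=\|r_l\|_m^2-J_m\le J_l-J_m.$$
Hence $r_m$ converges locally in $L^2$ to some $r_\infty$ with $\|r_\infty\|^2\le\lim J_m$. Assumption 4 gives $s-r_\infty\in\mathcal T$, and therefore $J_m\to J$.

Finally, $t\perp\mathcal T$, so $\langle t,s^*\rangle=\langle t,s\rangle=J_m$. Since $\|t\|^2\le J_m$, we obtain $\|t-s^*\|^2\le J-J_m$. ∎

### S2.2 From Consistency to Root-$n$ Recovery

Fix finitely many rows and columns, called roots, and let $\omega$ collect their effects. Statistics may use independent randomization, which we regard as part of the data.

**Lemma S3.** *Let $F(\omega)$ be smooth, compactly supported and $\Gamma$-invariant. There are bounded statistics $X$, using the roots and finitely many further rows and columns, such that $\bar F(\omega)=\mathbb E[X\mid\omega]$ is invariant and arbitrarily close to $F$, both uniformly everywhere and in $C^1$ on a given ball. Moreover,*
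$$\mathbb E_\theta[X\mid\omega]-\bar F(\omega)=O_*(|\theta-\theta_0|).$$

*Proof.* Stack the maps of Assumption 2 over the roots. This gives a bounded smooth embedding $\mathbf M(\omega)$. Since $F$ has compact support, $F=\tilde F\circ\mathbf M$ for a smooth function $\tilde F$ on the ambient space. Approximate $\tilde F$ in $C^1$ by a polynomial $P$ on a ball containing the range of $\mathbf M$. By invariance and linearity, it suffices to approximate $\int_\Gamma P(\mathbf M(\gamma\omega))\,d\gamma$ for a monomial $P$.

For a root row $i$ and a further column $j$, invariance gives
$$M_l(\gamma u_i)=\mathbb E[\varphi_l(Y_{ij})w_l(\gamma v_j)\mid u_i].$$
Use a different further column or row for each factor of $P$, and take $\gamma$ Haar distributed. The product $X_0$ of these factors has exactly the required conditional mean.

Now estimate the further effects from a large block that excludes the roots. Rotate the estimates by an independent Haar element, and substitute them for the rotated effects in $X_0$. This defines $X$.

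The product of that Haar element and the unknown symmetry in Assumption 3 is Haar distributed and independent of all cells and effects. Take it as $\gamma$. Then $X-X_0$ is the product of the $\varphi$ factors and a bounded variable that depends only on the block and the randomization. This variable tends to zero in probability as the block grows.

Given the effects, the mean of the product of the $\varphi$ factors is bounded. By Assumption 1(b), its $\omega$-gradient has a square-integrable bound on each ball. The Cauchy–Schwarz inequality now gives both approximations. Invariance of $\bar F$ follows from that of the model.

Given $\omega$, the information for $\theta$ in the variables used by $X$ is at most a constant times the sum of $W$ and $W'$ over the roots. This proves the last claim. ∎

Fix $\varepsilon\in(0,1)$. Call the last $\lfloor\varepsilon R\rfloor$ rows and $\lfloor\varepsilon C\rfloor$ columns the *border*, and the remaining subtable the *interior*. Let $\mathcal F$ be generated by all effects, all noninterior cells and the randomization. Put
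$$\delta=n^{-1/2}+|\theta-\theta_0|.$$

**Lemma S4.** *There are estimators $\hat u_i,\hat v_j$ of the interior effects that use no interior cell, a random $\gamma\in\Gamma$ independent of the interior effects and cells, and an event $\Omega\in\mathcal F$ with the following properties. Uniformly for $|\theta-\theta_0|\le n^{-1/3}$, we have $\mathbb P_\theta(\Omega^c)\lesssim n^{-q}$ for every $q$, and*
$$e_i:=(\gamma u_i-\hat u_i)\,1_\Omega\,1_{\{u_i\in K\text{ or }\hat u_i\in K\}}=O_*(\delta).$$
*The same holds for the column errors $e'_j$. On $\Omega$, the effects whose estimates lie in $K$ or $K'$ lie in a fixed compact set.*

*Proof.* **A procedure for one set of roots.** Let $\mathcal K$ be an invariant compact set of configurations on which $\Gamma$ acts freely. Take an invariant compact neighbourhood $\mathcal K_1$ with the same property. The quotient of the free configurations by $\Gamma$ is a manifold. Whitney's embedding theorem therefore provides an invariant $F\in C_c^\infty$ with
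$$|F(\omega)-F(\tilde\omega)|\gtrsim\operatorname{dist}(\omega,\Gamma\tilde\omega)\quad\text{on }\mathcal K_1.$$
Add an invariant coordinate that equals one on $\mathcal K$ and zero off $\mathcal K_1$. Choose $X$ in Lemma S3 so that $\bar F$ satisfies the same kind of lower bound and $|\bar F-F|<1/4$.

Average $X$ over order $n$ disjoint blocks in one half of the border, and call the result $\hat F$. Given $\omega$, the summands are bounded and i.i.d., so
$$E:=|\hat F-\bar F(\omega)|=O_*(\delta).$$
Accept if the added coordinate of $\hat F$ exceeds $1/2$. Let $\hat\omega$ minimize $|\hat F-\bar F(\cdot)|$ on $\mathcal K_1$. When $E\le1/4$,
$$\omega\in\mathcal K\ \Rightarrow\ \text{acceptance}\ \Rightarrow\ \omega\in\mathcal K_1\ \Rightarrow\ \operatorname{dist}(\hat\omega,\Gamma\omega)\lesssim E.$$

**Anchors.** Form order $n$ disjoint groups of $d$ rows and $d'$ columns in the other half of the border. Apply the procedure to each group, taking for $\mathcal K$ a set $\mathcal A$ of positive measure. Choose $\mathcal A$ and its neighbourhood $\mathcal A_1$ to consist of pairs of bases of $\mathbb R^d$ and $\mathbb R^{d'}$.

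The first accepted group is the anchor. Denote its effects, estimate and error by $\omega_0$, $\hat\omega_0$ and $E_0$. Let $\gamma$ minimize $|\gamma\omega_0-\hat\omega_0|$. It depends only on the border effects, the cells among them and the randomization.

**Interior effects.** For an interior row $i$, apply the procedure to the anchor together with row $i$, taking $\mathcal K=\mathcal A_1\times K$. Call the error $E_i$. On rejection, put $\hat u_i$ outside $K$. On acceptance, rotate the estimate so that its anchor part is nearest to $\hat\omega_0$, and let $\hat u_i$ be its remaining part.

Since $\omega_0$ ranges over a compact set of pairs of bases, $\|\gamma_1-\gamma_2\|\lesssim|\gamma_1\omega_0-\gamma_2\omega_0|$. Hence, for accepted rows with $E_0,E_i\le1/4$,
$$|\hat u_i-\gamma u_i|\lesssim E_0+E_i.$$
Columns are treated in the same way.

Let $\Omega$ be the event that some group lies in $\mathcal A$ and that all $O(n^2)$ errors, over all candidate anchors, are at most $1/4$. Markov's inequality gives the bound on $\mathbb P_\theta(\Omega^c)$.

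On $\Omega$, the index of the anchor is at most the index $l_0$ of the first group in $\mathcal A$, which has geometric tails. By the Cauchy–Schwarz inequality, each selected error has $L^q$ norm on $\Omega$ at most a constant times
$$\delta\sum_l\mathbb P_\theta(l_0\ge l)^{1/(2q)}\lesssim\delta.\qquad∎$$

From now on we replace the interior effects by their images under $\gamma$. This changes neither their joint law with the interior cells nor the value of any invariant function. Averages, written $\operatorname{av}$, run over interior indices.

Suppose $F(u,v)$ is smooth and vanishes for $v\notin K'$. Then on $\Omega\cap\{\hat u_i\in K\}$,
$$\operatorname{av}_jF(\hat u_i,\hat v_j)=\int F(\hat u_i,v)\,dG'(v)+O_*(\delta).\tag{S.4}$$
To see this, replace the estimates by the effects, condition on $u_i$, and use $\int|g'_\lambda-g'_{\lambda_0}|\lesssim\delta$. The column analogue also holds.

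### S2.3 The Efficient Score Is Observable

With $t$ from Lemma S2, define the statistic
$$T=n\operatorname{av}_{ij}t(Y_{ij},\hat u_i,\hat v_j).$$

**Lemma S5.** *Uniformly for $|\theta-\theta_0|\le n^{-1/3}$, on $\Omega$,*
$$T=\mathbb E[ts^\top]\,n(\psi-\psi_0)+O_*(n\delta^2).$$

*Proof.* The interior cells are independent given $\mathcal F$, so $T-\mathbb E_\theta[T\mid\mathcal F]=O_*(1)$.

In the conditional mean, expand $f_\psi(y\mid u_i,v_j)$ about $(\psi_0,\hat u_i,\hat v_j)$. The constant term vanishes because $t$ is conditionally centred. By (S.4), the linear term in $\psi$ gives the stated leading term, up to $O_*(n\delta^2)$. The linear term in the row errors is
$$n\operatorname{av}_i\big\{\operatorname{av}_j\mathbb E[ta^\top\mid u=\hat u_i,v=\hat v_j]\big\}e_i.$$
It is $O_*(n\delta^2)$ by (S.3) and (S.4), and the column term is similar. Assumption 1(a) bounds the remainder by $O_*(n\delta^2)$. ∎

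Call a pair of $C^1$ fields $(\Phi(u),\Phi'(v))$ a *gauge field* if
$$\Phi\cdot\nabla_uf+\Phi'\cdot\nabla_vf=0\quad\text{on }K\times K',\ \text{for almost every }y.\tag{S.5}$$
Also put
$$U_n(\phi,\phi')=n^{-1/2}\Big\{\sum_{i\le R}\phi(u_i)+\sum_{j\le C}\phi'(v_j)\Big\}.$$

**Lemma S6.** *(a) We have $\mathbb E\operatorname{Cov}\{\Delta_n(s^*)\mid\mathbf Y\}\to0$.*

*(b) Let $\phi,\phi'$ be smooth, invariant and supported in $K,K'$. Suppose that every gauge field satisfies*
$$\sqrt\varrho\int\nabla\phi\cdot\Phi\,dG+\frac1{\sqrt\varrho}\int\nabla\phi'\cdot\Phi'\,dG'=0.\tag{S.6}$$
*Then $\mathbb E\operatorname{Var}\{U_n(\phi,\phi')\mid\mathbf Y\}\to0$.*

*Proof.* We work under $\theta_0$, on $\Omega$, with one coordinate of $t$. Consider vectors $x=((x_i),(x'_j))$ indexed by the rows with $\hat u_i\in K$ and the columns with $\hat v_j\in K'$. Extend them by zero, and use the norm
$$\|x\|^2=\operatorname{av}_i|x_i|^2+\operatorname{av}_j|x'_j|^2.$$
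Let $\xi$ be the restriction of $\sqrt n(e,e')$ to these indices.

**Step 1: The bias is a known quadratic function of $\xi$.** Let $N_{ij}$ and $H_{ij}$ be the values at $(\hat u_i,\hat v_j)$ of $\int t\nabla f\,d\nu$ and $\int t\nabla^2f\,d\nu$, with derivatives taken in $(u,v)$. Define
$$Q_1(x)=\sqrt n\operatorname{av}_{ij}N_{ij}\cdot(x_i,x'_j),\qquad Q_2(x,z)=\operatorname{av}_{ij}H_{ij}[(x_i,x'_j),(z_i,z'_j)],$$
and put $Q(x)=Q_1(x)+Q_2(x,x)/2$. The coefficients of $Q$ are functions of the data. The form $Q_2$ has bounded norm. By (S.3) and (S.4), $Q_1$ has norm $O_P(1)$.

Let $\Delta^\circ=n\operatorname{av}_{ij}t(Y_{ij},u_i,v_j)$. Given $\mathcal F$, the variance of $T-\Delta^\circ$ is $O_P(1/n)$. A Taylor expansion with cubic remainder shows that its mean is $Q(\xi)+O_P(n^{-1/2})$. Hence
$$\Delta^\circ=T-Q(\xi)+o_P(1).\tag{S.7}$$

**Step 2: The data give linear equations for a noisy version of $\xi$.** Define the statistic
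$$\hat x_i=\sqrt n\,\Lambda(\hat u_i)^{-1}\operatorname{av}_j\chi(\hat v_j)\,a(Y_{ij},\hat u_i,\hat v_j)$$
and the linear map
$$(\mathcal Bx)(u)=\Lambda(u)^{-1}\operatorname{av}_j\chi(\hat v_j)B(u,\hat v_j)x'_j,$$
together with their column analogues. Put $\zeta=\hat x-\mathbb E[\hat x\mid\mathcal F]$ and $x=\xi+\zeta$.

Given $\mathcal F$, the $\zeta_i$ are independent and centred, with bounded fourth moments. By (S.4), their covariances differ in mean by $o(1)$ from a fixed smooth function of $\hat u_i$. The same statements hold for the $\zeta'_j$.

Taylor expansion and (S.4) give $\mathbb E[\hat x_i\mid\mathcal F]=\xi_i+(\mathcal B\xi)(\hat u_i)$, up to a vector of norm $o_P(1)$. A conditional variance calculation shows that $\mathcal B\zeta$ is negligible. Therefore, in norm,
$$\hat x_i=x_i+(\mathcal Bx)(\hat u_i)+o_P(1),\tag{S.8}$$
and likewise for columns.

Next we compare $Q(x)$ with $Q(\xi)$. There are three kinds of terms.

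- Terms linear in $\zeta$ have $\mathcal F$-measurable coefficients and conditional variance $O_P(1/n)$.
- The row–row and column–column parts of $Q_2(\zeta,\zeta)$ converge to constants, by conditional independence and (S.4).
- The row–column part is at most a constant times $\|\zeta\|\{\operatorname{av}_j|\operatorname{av}_iH^{vu}_{ij}\zeta_i|^2\}^{1/2}$, which is $O_P(n^{-1/2})$.

Thus there is a deterministic $\kappa$ such that (S.7) becomes
$$\Delta^\circ=T-Q(x)+\kappa+o_P(1).\tag{S.9}$$

**Step 3: Two posterior draws differ by a gauge field.** Given the data, draw an independent copy of all effects from their conditional law under $\theta_0$. Mark quantities computed from this copy with a tilde. The copy also satisfies (S.8) and (S.9), with the same $T,Q,\hat x$ and $\mathcal B$.

Put $\Psi=-\mathcal B(x-\tilde x)$, with column analogue $\Psi'$. These fields have $C^2$ norms $O_P(1)$ on $K$ and $K'$. Subtracting the two versions of (S.8) gives, in norm,
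$$x-\tilde x=\big(\Psi(\hat u_i),\Psi'(\hat v_j)\big)+o_P(1).$$
Substitute this into the definition of $\Psi$. By a finite-net argument, the convergence in (S.4) is uniform over bounded, uniformly Lipschitz families. Uniformly on $K$, we obtain
$$\Lambda(u)\Psi(u)+\int\chi(v)B(u,v)\Psi'(v)\,dG'=o_P(1).$$
Multiply by $\chi(u)\Psi(u)$, integrate against $G$, and add the column equation. The result is
$$\|\Psi\cdot a+\Psi'\cdot a'\|_m^2=o_P(1).$$
Bounded subsets of $C^2$ are relatively compact in $C^1$. The displayed seminorm is continuous on $C^1$ and vanishes exactly on gauge fields. Hence $(\Psi,\Psi')$ is within $o_P(1)$ in $C^1$ of a random gauge field $(\Phi,\Phi')$. With $z=(\Phi(\hat u_i),\Phi'(\hat v_j))$, we have
$$x=\tilde x+z+o_P(1).\tag{S.10}$$

**Step 4: Gauge fields do not change the bias.** Multiplying (S.5) by $t$ and integrating in $y$ gives $Q_1(z)=0$.

Now differentiate (S.5) in the direction $(w_i,w'_j)$ before multiplying by $t$ and integrating. For every vector $w$, this gives the exact identity
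$$Q_2(z,w)=-n^{-1/2}Q_1\big(\nabla\Phi(\hat u_i)w_i,\ \nabla\Phi'(\hat v_j)w'_j\big).$$
Consequently
$$Q(\tilde x+z)-Q(\tilde x)=Q_2(z,\tilde x+z/2)=O_P(n^{-1/2}).$$
By (S.9) and (S.10), $\Delta^\circ-\tilde\Delta^\circ\to0$ in probability. Fourth moments are bounded, so
$$2\,\mathbb E\operatorname{Var}(\Delta^\circ\mid\mathbf Y)=\mathbb E(\Delta^\circ-\tilde\Delta^\circ)^2\to0.$$
Also $\mathbb E\{\Delta_n(t)-\Delta^\circ\}^2=O(\varepsilon)$ and $\mathbb E\Delta_n(t-s^*)^2=\|t-s^*\|^2$. Letting $\varepsilon\to0$ and then $m\to\infty$ proves (a).

For (b), expand $\phi(u_i)$ about $\hat u_i$, and $\phi'(v_j)$ about $\hat v_j$. In the linear terms, $\xi$ may be replaced by $x$ at a cost $o_P(1)$. By (S.10), the interior parts of $U_n$ and $\tilde U_n$ differ by $1-\varepsilon$ times the left side of (S.6), plus $o_P(1)$. Their centred fourth moments are bounded, and the border contributes variance $O(\varepsilon)$. We conclude as in (a). ∎

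## S3 Proof of Theorem 1

*Proof of Part (i).* Let $\tau=A\cdot a+A'\cdot a'$ with smooth compactly supported fields. Integration by parts in each effect gives
$$\mathbb E[\Delta_n(\tau)\mid\mathbf Y]=-n^{-1/2}\,\mathbb E\Big[U_n\Big(\frac{\operatorname{div}(gA)}g,\frac{\operatorname{div}(g'A')}{g'}\Big)\ \Big|\ \mathbf Y\Big].$$
The summands of this $U_n$ are independent, bounded and centred, so the right side tends to zero in $L^2$. The map $\Delta_n$ is an isometry on conditionally centred functions. Hence the conclusion extends to every $\tau\in\mathcal T$. Since $S^\psi/n=\mathbb E[\Delta_n(s)\mid\mathbf Y]$, Lemma S6(a) proves the first claim.

For fixed $k$, the diagonal blocks contribute $o(1)$ to $\Delta_n(s^*)$ in $L^2$. Condition on these blocks and on all effects. The remaining sum is centred. It converges to $\mathcal N(0,J)$ by Lindeberg's theorem and the law of large numbers for two-sample U-statistics. Thus $\Delta_n(s^*)$ is asymptotically independent of, and uncorrelated with, the i.i.d. sum $Z_{n,k}$. Equation (S.1) completes the proof.

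*Proof of Part (ii).* **The local expansion.** Fix $h=(h_1,h_2)$, and let $\tau$ be as above. Consider the complete-data law with effect parameter $\lambda_0+h_2/\sqrt n$ and kernel
$$f_n(y\mid u,v)=f_{\psi_0+h_1/n}\big(y\mid u-A(u)/n,\ v-A'(v)/n\big).$$
Moving an effect in this way changes its law by $O(n^{-2})$ in squared Hellinger distance. There are $O(n)$ effects. Hence the resulting law of $\mathbf Y$ is within $O(n^{-1/2})$ in total variation of its law at $\theta_0+D_n^{-1}h$.

Write the complete-data likelihood ratio as $L^{\rm cell}L^{\rm eff}$, where the second factor comes from the effects. Then $\mathbb E[L^{\rm eff}\mid\mathbf Y]=L_n(0,h_2)$. By Assumption 1,
$$X=2n\big(\sqrt{f_n/f}-1\big)\to h_1^\top s-\tau\quad\text{in }L^2.$$
Also $\mathbb E[X\mid u,v]=-\mathbb E[X^2\mid u,v]/(4n)$, and $\max_{ij}|X_{ij}|/n\to0$ in probability. Expanding $2\sum\log(1+X_{ij}/2n)$ gives
$$\log L^{\rm cell}=\Delta_n(h_1^\top s-\tau)-\tfrac12\|h_1^\top s-\tau\|^2+o_P(1).$$
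Let $\tau\to h_1^\top(s-s^*)$ slowly with $n$. By part (i), $L^{\rm cell}=\hat L+o_P(1)$, where
$$\hat L=\exp(h_1^\top S^\psi/n-h_1^\top Jh_1/2)$$
is a function of the data.

The two complete-data factors have independent limits of mean one. Therefore $L^{\rm eff}$ and $L^{\rm cell}L^{\rm eff}$ are uniformly integrable, and
$$\lim_{x\to\infty}\limsup_n\mathbb E\big|L^{\rm cell}L^{\rm eff}-\min(\hat L,x)L^{\rm eff}\big|=0.$$
Conditioning on $\mathbf Y$ yields $L_n(h)=\hat L\,L_n(0,h_2)+o_P(1)$. Lemma S1 now gives the stated expansion.

The expansion implies that $L_n(h)$ is uniformly integrable. Restrict to bounded $V_n$ and apply dominated convergence in $h$. For every $x$, this gives
$$\int_{|h|\le x}\big|L_n(h)-e^{h^\top V_n-h^\top\mathcal Ih/2}\big|\,dh\to0\quad\text{in probability}.\tag{S.11}$$

**The tails.** By part (i), a sufficiently large fixed block has nonsingular information. A suitable truncation of its score then has a mean with nonsingular derivative at $\theta_0$. By identifiability and compactness, we can append finitely many indicators to obtain a bounded block statistic $\beta$ with
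$$|\mathbb E_\theta\beta-\mathbb E\beta|\gtrsim|\theta-\theta_0|\quad\text{on }\Theta.$$
Let $\bar\beta$ be its average over disjoint blocks. Choose $m$ in Lemma S2 so large that $\mathbb E[ts^\top]$ is nonsingular. For large $x_0$, the event
$$\mathcal E=\{\sqrt n\,|\bar\beta-\mathbb E\beta|\le x_0,\ |T|\le x_0\}$$
has probability arbitrarily close to one under $\theta_0$.

Put $\theta=\theta_0+D_n^{-1}h$. Hoeffding's inequality gives $\mathbb P_\theta(\mathcal E)\lesssim e^{-c_1n\delta^2}$ for some $c_1>0$. The range of $h$ has polynomial volume, so the region $|\theta-\theta_0|>n^{-1/3}$ is negligible.

In the remaining region, Lemmas S4 and S5 and the bound $|h_1|\lesssim n$ give, for every $q$,
$$\mathbb P_\theta(\mathcal E)\lesssim\{n\delta^2/(1+|h_1|)\}^{2q}.$$
The geometric mean of the two bounds is at most a constant times $e^{-c_2|h_2|^2}(1+|h_1|)^{-q}$. This is integrable for large $q$. Therefore
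$$\lim_{x\to\infty}\limsup_n\mathbb E\Big[1_{\mathcal E}\int_{|h|>x}L_n(h)\,dh\Big]=0.$$
Together with (S.11) and the conditions on the prior, this proves convergence of the posterior in total variation. ∎

## S4 Proof of Theorem 2

The average over all blocks is the average, over row and column permutations, of averages over the diagonal blocks (Hoeffding, 1963). Jensen's inequality and (S.2) give
$$\mathbb E|\ell\bar S^\lambda-S^\lambda|^2\le\operatorname{tr}(I_{R,C}-\ell I_{r,c})=o(n).$$
Since $\ell r/R\to1$, this proves (i).

For (ii), put $E_B=S_B^\psi-\sum_{(i,j)\in B}s^*(Y_{ij},u_i,v_j)$. By Theorem 1(i), $\mathbb E|E_B|^2\le k^2\epsilon_k$ for some $\epsilon_k\downarrow0$. This holds uniformly for $r/c\in[\varrho/2,2\varrho]$, by a subsequence argument. The same averaging gives
$$\mathbb E\Big|\frac{n^2}{k^2}\bar S^\psi-n\Delta_n(s^*)\Big|^2\le\frac{n^4\epsilon_k}{k^2\ell}\lesssim n^2\,\frac nk\,\epsilon_k.$$
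This is $o(n^2)$ if $k/n\to0$ slowly enough. Another application of Theorem 1(i) proves (ii).

For (iii), fix a large $k$. The blocks form an i.i.d. model that is differentiable in quadratic mean and has nonsingular information. The statistic $\beta$ provides uniformly consistent tests. The classical Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) thus approximates the block posterior of $\sqrt\ell D_k(\theta-\theta_0)$ in total variation by $\mathcal N(\mathcal I_k^{-1}V,\mathcal I_k^{-1})$, where
$$V=\ell^{-1/2}D_k^{-1}\sum_BS_B,\qquad\mathcal I_k=\operatorname{Cov}(V).$$
By Theorem 1(i), $\mathcal I_k$ tends to the block diagonal matrix $\mathcal I$. The $\lambda$-part of $V$ is $\{n/(\ell k)\}^{1/2}Z_{n,k}$, and $n/(\ell k)\to1$ in the iterated limit. Equation (S.1) and Theorem 1(ii) finish the proof. ∎

## S5 Proof of Corollary 1

*Assumptions 1 and 2.* The first follows from (K1). For the second, let $w\ge0$ be a nonzero bump function. In the additive model, $\int F(u+v)w(v)\,dG'$ has positive derivative. In the bilinear model, $\int F(u^\top v)\,v\,w(v)\,dG'$ has positive definite Jacobian. Both maps are injective local diffeomorphisms, hence embeddings. Columns are treated in the same way.

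*Assumption 3.* In the additive model, row and column averages of $\varphi(Y_{ij})$ converge to continuous strictly increasing functions of the effects. We may take $\Gamma$ trivial.

In the bilinear model, let $\Gamma$ be the group of common orthogonal transformations. Let $\mathbf F$ be the integral operator with kernel $F(u^\top v)$. For $l\ge1$, average the products of $\varphi(Y)$ along paths of length $2l+1$ from row $i$ to column $j$. The limit is the kernel of $(\mathbf F\mathbf F^*)^l\mathbf F$ at $(u_i,v_j)$.

By the singular value decomposition, linear combinations of these kernels approximate $F(u^\top v)$ in $L^2$. Thus each $\eta_{ij}$ is consistently estimable. A $p\times p$ matrix of indices determines its rank-$d$ factors, continuously, up to an invertible linear map. The normalization $p^{-1}\sum u_iu_i^\top=\mathrm{Id}$ determines any fixed set of effects up to $\Gamma$, with an error that vanishes in probability as $p\to\infty$. Letting $p$ grow slowly proves the assumption.

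*Assumption 4.* A local limit of elements of $\mathcal T$ has the form $\tau=z(u,v)\,\partial_\eta\log f$, where
$$z=A(u)+A'(v)\quad\text{or}\quad z=A(u)^\top v+u^\top A'(v),$$
with $A,A'$ locally square integrable. Indeed, the components can be recovered continuously from $z$ by least-squares constant or linear fits over fixed balls. Each form is therefore closed under local $L^2$ convergence.

In the additive case, clip $A$ and $A'$ to $[-x,x]$. This does not increase $|A+A'|$, and bounded fields give elements of $\mathcal T$. Dominated convergence shows that $\tau\in\mathcal T$.

In the bilinear case, put $H(u)=\int vv^\top\iota(u^\top v)\,dG'$, and let $H_1(u)$ be the same integral over $|v|\le2$. Then $H\lesssim H_1$, for the following reasons.

- Under the first alternative of (K4), both matrices are comparable to the identity. The same is true under either alternative when $|u|\le1$.
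- Under the second alternative, for $|u|\ge1$, both are comparable to the matrix with eigenvalue $|u|^{-3}$ along $u$ and $|u|^{-1}$ orthogonally to $u$. The upper bound follows by substituting $\eta=u^\top v$. The lower bound follows by restricting to $|u^\top v|\le1$.

Restricting $\|\tau\|^2<\infty$ to $|v|\le2$ shows that $\int A^\top H_1A\,dG<\infty$. Hence $A\cdot a\in L^2$, and similarly $A'\cdot a'\in L^2$. Each can be approximated using smooth compactly supported fields, so $\tau\in\mathcal T$.

*Nonsingularity of $J$.* Suppose $x^\top s\in\mathcal T$. Then $z$ above is a smooth function of $\eta$ alone. In the additive case, applying $\partial_u\partial_v$ gives $\partial_\eta^2z=0$. In the bilinear case, applying $\partial_{u_1}^2\partial_{v_1}^2$ on the first coordinate axes gives $\partial_\eta^2(\eta^2\partial_\eta^2z)=0$. Smoothness at zero again forces $\partial_\eta^2z=0$. By (K3), $x=0$.

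*The matrix $I$.* The gauge fields are the constant pairs $(x,-x)$ in the additive model. In the bilinear model they are $(Xu,-X^\top v)$, with $X$ a $d\times d$ matrix. Their scores
$$-\big(\operatorname{div}(g\Phi)/g,\ \operatorname{div}(g'\Phi')/g'\big)$$
span a finite-dimensional invariant subspace $\mathcal V$ of $L^2(G)\oplus L^2(G')$. Give the two summands the weights $\sqrt\varrho$ and $1/\sqrt\varrho$. Integration by parts shows that (S.6) means orthogonality to $\mathcal V$.

The flows of gauge fields change the Gaussian laws of the effects without changing the law of $\mathbf Y$. Hence $\mathbb E[U_n\mid\mathbf Y]=0$ on $\mathcal V$.

Since $\mathcal V$ is finite dimensional, smooth compactly supported pairs are dense in $\mathcal V^\perp$. Haar averaging gives the same statement for invariant pairs. Lemma S6(b) therefore extends to all invariant elements of $\mathcal V^\perp$. The scores of $(g_\lambda,g'_\lambda)$ are invariant, so $I(\lambda)$ is the Gram matrix of their projections on $\mathcal V^\perp$.

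In the additive model, $\mathcal V$ is spanned by $((u-\mu)/\sigma_\alpha^2,\,-v/\sigma_\beta^2)$. In the bilinear model, only the direction $(|u|^2-d,\ d-|v|^2/\sigma^2)$ contributes. Computing the projections gives, respectively,
$$I^{-1}=\operatorname{diag}\Big(\frac{\sigma_\alpha^2}{\sqrt\varrho}+\sigma_\beta^2\sqrt\varrho,\ \frac2{\sqrt\varrho},\ 2\sqrt\varrho\Big),\qquad I^{-1}=\frac2d\Big(\sqrt\varrho+\frac1{\sqrt\varrho}\Big).$$
These formulas hold at every $\lambda$. Thus $I$ is continuous and nonsingular, and Assumption 5 holds at every identifiable interior point. Dividing by $n$ gives the stated covariances. ∎
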